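\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fK}{\mathfrak K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sO}{\mathscr O}
\newcommand{\rd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
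\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Minimax Risk of Quantum State Tomography\\ under Non-Adaptive Measurement Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a factor $1+o(1)$, the smallest worst-case mean-squared error for estimating a $q$-dimensional density matrix from $N$ non-adaptive single-copy measurements. The only assumption is $N/q\to\infty$. The answer is the worst-case risk of least squares multiplied by a function of $N/q^3$, which is obtained by minimizing free Fisher information. For complex states and $q\ll N\ll q^3$, the risk is asymptotic to $\sqrt{32q/(27N)}$. The lower bound holds for arbitrary positive operator-valued measures. Eigenvalue shrinkage attains it under every rank-one unitary design, including mutually unbiased bases, whereas projected least squares does not. This sharpens the minimax theorem of Mayer and Yun, which has an unspecified constant and requires $N\gtrsim q^4$.
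\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 81P50, 62C20; secondary 60B20, 46L54.

\noindent\textbf{Keywords and phrases:} Quantum state tomography, Minimax risk, Optimal experimental design, Free Fisher information, Eigenvalue shrinkage.

\section{Introduction}
Every measurement in Quantum State Tomography (QST) uses up a copy of the unknown state, and the dimension $q$ of that state is exponential in the number of qubits. The number $N$ of available copies is therefore seldom large enough for classical parametric asymptotics. To compare measurement designs and estimators at such sample sizes, one needs the optimal error itself as a function of $q$ and $N$, and not only its order.

Mayer and Yun \cite{MY} consider $n$ observables, each measured $r$ times, so that $N=nr$. Their minimax theorem \cite[Theorem 4.16]{MY} states that, under a complete design with design tensor $\mathfrak D$, every estimator has worst-case squared Frobenius error at least $Cq^2/N$, provided that $r\ge c_0q\Tr[(\mathfrak D^*\mathfrak D)^{-1}]$. The least-squares estimator (LSE) attains this order under rank-one unitary designs. The constant $C$ is not identified. Moreover, since $\Tr[\mathfrak D^*\mathfrak D]\le nq$, the hypothesis forces $N\ge c_0q^4/4$. The later results \cite{KLMR,NZ,Zhao} reach smaller sample sizes, but they too hold only up to constant factors.

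The difficulty is that, for $N\lesssim q^3$, the noise in the LSE is at least as large in operator norm as the average eigenvalue $1/q$. Positivity of the state then matters to leading order, and the optimal estimator is nonlinear. A sharp lower bound must capture this effect for every design, including designs with no symmetry. This paper resolves the problem for all $N\gg q$. Its contributions are the following.

\begin{enumerate}
\item \textbf{Exact Minimax Risk:} For complex states, the minimax risk of the best design is asymptotic to
\begin{equation}\label{eq:intro}
\begin{cases}
\sqrt{\dfrac{32\,q}{27\,N}} & \text{if } q\ll N\ll q^3,\\[3mm]
\dfrac{q^2}{N}\,\cM(\xi_0) & \text{if } q\to\infty,\ N/q^3\to\xi_0^2\in(0,\infty),\\[3mm]
\dfrac{(q+1)^2(q-1)}{qN} & \text{if } N\gg q^3.
\end{cases}
\end{equation}
Here $1-\cM(\xi)$ is the least free Fisher information of the free convolution of the semicircle law with a law on $[0,\infty)$ of mean at most $\xi$. Theorem~\ref{thm:main} gives one formula that covers all three cases, over both $\R$ and $\CC$.

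\item \textbf{Optimality of Unitary Designs:} The lower bound holds for every sequence of single-copy measurements fixed in advance, with no completeness or conditioning assumption. Every rank-one unitary design attains it, although such a design constrains only the first two moments of the measured projections.

\item \textbf{Spectral Shrinkage:} The risk is attained by explicit transformations of the eigenvalues of the LSE. The usual projection of the LSE onto the density matrices is strictly suboptimal: for $q\ll N\ll q^3$ its constant is at least $5/4$, compared with $\sqrt{32/27}\approx1.089$.
\end{enumerate}

Section~\ref{sec:prelim} describes the model and earlier work. Section~\ref{sec:free} constructs the function $\cM$. Section~\ref{sec:qst} states the main theorem and develops its upper and lower bounds, and Section~\ref{sec:disc} records what remains open. All proofs are in Appendix~\ref{sec:proofs}.

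\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The scalar field $\F$ is $\R$ (with $\beta=1$) or $\CC$ (with $\beta=2$), and $q\ge2$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius and operator norms. The self-adjoint $q\times q$ matrices form a real Hilbert space $\HH$, with traceless subspace $\HH_0$. Fraktur letters denote superoperators, that is, linear maps on matrices. Put
\[
\alpha:=\frac{2}{\beta q+2},\qquad D:=\dim\HH_0=\frac{q-1}{\alpha}\ge\frac{q^2}{2}.
\]
Then $2/3\le\alpha q\le2$ and $\alpha\beta q/2=1-\alpha$. The Cauchy transform of a finite measure $\mu$ on $\R$ is $z\mapsto\int(z-y)^{-1}\rd\mu(y)$. The semicircle law on $[-2,2]$ is $\mathsf{sc}$, and its Cauchy transform $G_0$ satisfies $G_0+1/G_0=z$. We write $\mathsf I(\cdot\,;\cdot)$ for mutual information and $\mmse(A\mid S):=\E\|A-\E[A\mid S]\|_2^2$.

\subsection{Quantum Measurements}\label{ssec:meas}
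A \textbf{density matrix} is a matrix $\rho\in\HH$ with $\rho\succeq0$ and $\Tr\rho=1$. Measuring it with a Positive Operator-Valued Measure (POVM) $\nu$ on a standard Borel space gives an outcome with law $\Tr[\rho\,\nu(\cdot)]$. A \textbf{design} is a sequence $\sO=(\nu_1,\dots,\nu_N)$ of POVMs, applied to $N$ independent copies of $\rho$. Its minimax risk is
\[
\cR(\sO):=\inf_{\hat\rho}\sup_{\rho}\MSE[\hat\rho\mid\rho],\qquad \MSE[\hat\rho\mid\rho]:=\E_\rho\|\hat\rho-\rho\|_2^2 .
\]
The infimum is over all matrix-valued estimators and the supremum is over all density matrices. The designs of \cite{MY} are obtained by repeating each of $n$ projection-valued measures $r$ times.

A design is \textbf{rank-one} if $\nu_j(\rd v)=q\,vv^*\lambda_j(\rd v)$, where $\lambda_j$ is a probability measure on the unit sphere of $\F^q$ with $q\int vv^*\rd\lambda_j=I$. The $j$-th outcome $v_j$ then has density
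\[
L(v):=q\,v^*\rho v
\]
with respect to $\lambda_j$. For an observable with simple spectrum, $\lambda_j$ is uniform on its eigenbasis.

For lower bounds it is enough to consider rank-one designs. Indeed, any POVM can be written as $\nu(\rd x)=q\sum_kt_k(x)v_k(x)v_k(x)^*\,\ell(\rd x)$, where $\ell=\Tr\nu/q$, by diagonalizing its density. Revealing $k$ together with $x$ can only reduce the risk, and $v_k(x)$ is then a sufficient statistic.

\subsection{Related Work}
The order of the single-copy sample complexity is known. Non-adaptive lower and upper bounds appear in \cite{HHJWY,GKKT}, and the adaptive lower bound is due to \cite{CHLLS}. Since \cite{MY}, Keskin et al.\ \cite{KLMR} and Nayak and Zhou \cite{NZ} have obtained the optimal trace-norm rates for joint measurements of boundedly many copies, the latter for every rank. Zhao \cite{Zhao} has obtained non-adaptive minimax rates under spectral decay. For trace regression, see \cite{KX}. All these results hold up to constant or logarithmic factors.

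Exact constants are classical for linear unbiased estimators \cite{Scott} and for fixed $q$ as $N\to\infty$ \cite{GM}. The third line of \eqref{eq:intro} is a uniform version of the latter. We prove it by the van Trees method \cite{GL} with a truncated Gaussian prior, as in \cite{NZ}, and claim no novelty for it. Semicircular errors of the LSE were studied in \cite{ZE,AKG}. To our knowledge, the first two lines of \eqref{eq:intro} are new.

Our shrinkage rules come from matrix denoising: they are those of Donoho and Feldman \cite{DF} and of Bun, Allez, Bouchaud and Potters \cite{BABP}. Gavish and Donoho \cite{GD} compute worst-case errors of shrinkage rules over nuclear-norm balls at fixed rank. Bayes risks for invariant priors are known under isotropic Gaussian noise \cite{MKMZ,PBM} and under random sensing matrices \cite{XMZK}. Our function $\cM$ is a free analogue of the minimal Fisher information that describes minimax risk over $\ell_p$-balls \cite{DJ}. What we add is that the Gaussian denoising values bound the risk of \emph{every} design from below, and are attained uniformly in the state by every rank-one unitary design.

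Several proof techniques are borrowed. The upper bound uses leave-one-out resolvents \cite{SB}, with errors polynomial in $1/\im z$ as in \cite{HT}. The lower bound uses Lindeberg's method for mutual information \cite{KM} and the I--MMSE formula \cite{GSV}. It then expands the estimator in the unobserved noise, in the spirit of Sohn and Wein \cite{SW}. Lemma~\ref{lem:cross} is an operator-norm form of the intrinsic freeness principle of \cite{BBvH}.

\section{Free Fisher Information}\label{sec:free}
For a probability measure $\mu$ on $\R$, let $G_\mu$ be the Cauchy transform of the free convolution $\mu\boxplus\mathsf{sc}$. For $\im z>0$, the value $G_\mu(z)$ is the unique solution with $\im G\le0$ of
\begin{equation}\label{eq:pastur}
G=\int\frac{\rd\mu(x)}{z-G-x},
\end{equation}
and $\mu\mapsto\mu\boxplus\mathsf{sc}$ is weakly continuous \cite{BV,Biane}. The following facts go back to \cite{Biane,Voi}.

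\begin{lemma}\label{lem:free}
The function $G_\mu$ extends continuously to $\R$, with $|G_\mu|\le1$ and $|G_\mu(y+ih)-G_\mu(y)|\le3h^{1/3}$. On $\R$, put $p_\mu:=-\im G_\mu/\pi$ and $J_\mu:=2\re G_\mu$. Then $p_\mu$ is the density of $\mu\boxplus\mathsf{sc}$, and $G_\mu^2$ is the Cauchy transform of $J_\mu p_\mu\,\rd y$. The free Fisher information of $\mu\boxplus\mathsf{sc}$,
\[
\Phi(\mu):=\frac{4\pi^2}{3}\int p_\mu^3\,\rd y=\int J_\mu^2\,p_\mu\,\rd y,
\]
is a weakly continuous, translation invariant function of $\mu$.
\end{lemma}

\begin{definition}[Risk Profile]
For $\xi>0$, let $\mathscr P(\xi)$ be the weakly compact set of probability measures on $[0,\infty)$ with mean at most $\xi$. Define
\[
\cM(\xi):=1-\min_{\mu\in\mathscr P(\xi)}\Phi(\mu).
\]
\end{definition}

\begin{proposition}\label{prop:profile}
The function $\cM$ is continuous and non-decreasing, and $\cM(\xi)/\xi\to\sqrt{32/27}$ as $\xi\to0$. With $c_*:=36\pi^2/125$,
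\[
1-\frac{c_*}{\xi^2+c_*}\le\cM(\xi)\le1-\frac{c_*}{(\xi+2)^2},\qquad\xi>0.
\]
In particular, $0<\cM<1$, and $1-\cM(\xi)\sim c_*/\xi^2$ as $\xi\to\infty$.
\end{proposition}

\section{Quantum State Tomography}\label{sec:qst}
\subsection{Measurement Design}
The \textbf{Gram superoperator} of a rank-one design is
\[
\fG:=\frac1N\sum_{j=1}^N\fG_j,\qquad\fG_j[B]:=q\int(v^*Bv)\,vv^*\,\rd\lambda_j(v).
\]
For observables with simple spectra, it is the map $\mathfrak D^*\mathfrak D/n$ of \cite{MY}. Since $q\int|v^*Bv|^2\rd\lambda_j\le q\int\|Bv\|^2\rd\lambda_j=\|B\|_2^2$ for every matrix $B$, we have
\begin{equation}\label{eq:gram}
0\preceq\fG_j\preceq\Id,\qquad\fG_j[I]=I,\qquad\Tr\fG_j=q .
\end{equation}

\begin{definition}[Unitary Design, cf.\ \cite{MY}]
A rank-one design is \emph{unitary} if $\fG[B]=\alpha B+(1-\alpha)\Tr[B]\,I/q$ for all $B\in\HH$.
\end{definition}

Equivalently, $N^{-1}\sum_j\lambda_j$ is a projective $2$-design. A complete set of mutually unbiased bases, each used equally often, is an example. Another, which exists for all $q$ and $N$, is the \textbf{Haar design}, in which every $\lambda_j$ is uniform on the sphere. Define
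\[
\kappa:=\alpha\sqrt{qN}\asymp\sqrt{N/q},\qquad\xi:=\kappa/q\asymp\sqrt{N/q^3}.
\]

\begin{theorem}[Exact Minimax Risk]\label{thm:main}
Let
\[
\cR^*(q,N):=\frac{1-1/q}{\alpha^2N}\,\cM(\xi)=\frac{q-1}{\kappa^2}\,\cM(\xi).
\]
For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for all $q\ge2$ and $N\ge C_\varepsilon q$:
\begin{enumerate}
\item Every design $\sO$ satisfies $\cR(\sO)\ge(1-\varepsilon)\,\cR^*(q,N)$.
\item Every rank-one unitary design $\sO$ satisfies $\cR(\sO)\le(1+\varepsilon)\,\cR^*(q,N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\F=\CC$, Proposition~\ref{prop:profile} turns this into \eqref{eq:intro}. For $\F=\R$, the first line becomes $\sqrt{8q/(27N)}$. Thus, when $N\gg q$, a lower bound of order $q^2/N$ holds for all designs exactly when $N\gtrsim q^3$.
\end{remark}

We argue along sequences of designs with $N/q\to\infty$, or equivalently $\kappa\to\infty$. After passing to a subsequence, we are in the \textbf{low-rank regime} $\xi\to0$, the \textbf{critical regime} $\xi\to\xi_0\in(0,\infty)$, or the \textbf{parametric regime} $\xi\to\infty$. In the first two, $q\to\infty$. We rescale the state to
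\[
A:=\kappa\rho,\qquad\text{so that } A\succeq0,\quad\Tr A=\kappa .
\]

\subsection{Spectral Shrinkage}
In this subsection the design is rank-one and unitary, and $N\ge4q$. Put $\gamma:=\sqrt{q/N}$ and $b:=(1-\alpha)/\gamma$. The rescaled LSE is
\[
Y:=\kappa\hat\rho^{\mathrm{LSE}}=\gamma\sum_{j=1}^Nv_jv_j^*-bI .
\]
Let $\Sigma_j:=\E[v_jv_j^*]=\fG_j[\rho]$. Then
\begin{equation}\label{eq:lse}
\E Y=A,\qquad\E\|Y-A\|_2^2=\gamma^2\sum_j(1-\Tr\Sigma_j^2)\le q-1,
\end{equation}
with equality at $\rho=I/q$.

In the low-rank regime the optimal error for $A$ is of order $\kappa\ll q$. We must therefore compute traces of functions of $Y$ to accuracy $o(\kappa)$, however slowly $\kappa$ grows. For $\eta:=\im z>0$, write $O_z(t)$ for a quantity bounded by $C(1+|z|+\eta^{-1})^Ct$ with an absolute constant $C$. Define
\[
R:=(z-Y)^{-1},\quad\bar R:=\E R,\quad m:=\frac{\Tr\bar R}{q},\quad s:=\frac1{1-\gamma m},\quad\omega:=z-(1-\alpha)sm .
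\]

\begin{proposition}[Resolvent Estimates]\label{prop:res}
For every state, $s=O_z(1)$ and $\im(\omega-sx)\ge\eta$ for all $x\ge0$. Moreover,
\begin{align}
q\,[(z-sm)m-1]&=s\Tr[A\bar R]+O_z(\kappa^{1/2}),\label{eq:res1}\\
\Tr[A\bar R]&=\Tr[A(\omega-sA)^{-1}]+O_z(\kappa^{3/4}),\label{eq:res2}\\
\Var(q^{-1}\Tr R)&=O_z(q^{-1}).\label{eq:res3}
\end{align}
\end{proposition}

Fix $h>0$. Let $f_h$ be any smooth function that vanishes on a neighbourhood of $[-2,2]$, equals $y$ for large $|y|$, and satisfies $|f_h(y)-\sqrt{y^2-4}|\le h$ for $y\ge2$. If $y_1,\dots,y_q$ are the eigenvalues of $Y$, put
\[
\hat J_h(y):=\frac2q\sum_{k=1}^q\frac{y-y_k}{(y-y_k)^2+h^2}.
\]

\begin{theorem}[Upper Bound]\label{thm:upper}
Along any sequence of rank-one unitary designs:
\begin{enumerate}
\item In the low-rank regime, the estimator $\hat\rho=f_h(Y)/\kappa$ satisfies
\[
\limsup\ \kappa\sup_\rho\MSE[\hat\rho\mid\rho]\le\sqrt{32/27}+h^2.
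\]
\item In the critical regime, the estimator $\hat\rho=(Y-\hat J_h(Y))/\kappa$ satisfies
\[
\limsup\ \frac{\kappa^2}{q}\sup_\rho\MSE[\hat\rho\mid\rho]\le\cM(\xi_0)+36h^{2/3}.
\]
\end{enumerate}
\end{theorem}

Either estimator can afterwards be projected onto the density matrices, which does not increase its error. Projection cannot replace the shrinkage step, however.

\begin{proposition}[Projected Least Squares]\label{prop:pls}
In the low-rank regime, the Frobenius projection $\hat\rho_+$ of $\hat\rho^{\mathrm{LSE}}$ onto the density matrices satisfies $\liminf\kappa\sup_\rho\MSE[\hat\rho_+\mid\rho]\ge5/4$.
\end{proposition}

\subsection{Minimax Lower Bound}\label{ssec:lower}
Now let the design be an arbitrary rank-one design. Split $\F^q$ into orthogonal subspaces of dimensions $d_a=q\theta_a$, indexed by the letters $a$ of a finite alphabet. Rotate them by a Haar-distributed orthogonal or unitary matrix $U$, and let $P_a$ be the resulting projections. Our prior is $A=\sum_ax_aP_a$, with the following parameters.
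\begin{itemize}
\item In the low-rank regime the alphabet is $\{0,1\}$, and $d_1=\lceil\kappa\sqrt{2/3}\,\rceil$, $x_1=\kappa/d_1$, $x_0=0$.
\item In the critical regime we fix a law $\mu=\sum_a\bar\theta_a\delta_{\bar x_a}$ with mean $\xi_0$, distinct atoms $\bar x_a>0$ and weights $\bar\theta_a>0$. We choose $\theta_a\to\bar\theta_a$ and $x_a\to\bar x_a$ with $\Tr A=\kappa$.
\end{itemize}
From here on, constants may depend on $\mu$ and on the lengths of the words introduced below, but not on the design. For both priors, eventually
\begin{equation}\label{eq:prior}
\|A\|_2^2\le C\kappa,\qquad\kappa\le Cq,\qquad\|P_a-\theta_aI\|_2^2=q\theta_a(1-\theta_a)\le C\kappa .
\end{equation}

For a superoperator $\fC\succeq0$ on $\HH$, consider the Gaussian observation
\[
T(\fC):=\alpha^{-1}\fC[A]+W,\qquad W\sim\mathcal N(0,\fC)\text{ independent of }U .
\]
Write $\fG=\fG_\le+\fG_>$, where $\fG_>$ is the spectral part with eigenvalues above $\kappa^{-1/2}$. The first step replaces the data by a Gaussian observation whose covariance has small norm.

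\begin{proposition}[Gaussian Reduction]\label{prop:gauss}
Let $\fC:=\fG_\le+\kappa^{-1/4}\alpha\,\Id$. For both priors,
\[
\mmse(A\mid v_1,\dots,v_N)\ge\mmse(A\mid T(\fC))-C\kappa^{3/4}\log\kappa .
\]
\end{proposition}

Fix this $\fC$ and let $F:=\E[A\mid T(\fC)]$. For a word $w=a_0a_1\cdots a_n$ with $n\ge0$, put $\theta_w:=\theta_{a_0}\cdots\theta_{a_n}$ and define the $n$-linear map
\[
M_w(B_1,\dots,B_n):=P_{a_0}B_1P_{a_1}\cdots B_nP_{a_n}.
\]
For an $n$-linear map $M$, the Wick product $\wick M$ is the projection of $M(W,\dots,W)$ onto the $n$-th Wiener chaos of $W$, with $U$ held fixed. We study the coefficients
\[
c_w:=\E\Tr[F\,\wick{M_w}].
\]
In the low-rank regime, call a word \textbf{admissible} if it contains the letter $1$. In the critical regime, every word is admissible. An admissible word has $q\theta_w\asymp\kappa$ and contains a letter with $d_a\le C\kappa$. The point of the next result is that its relations do not involve the design.

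\begin{proposition}[Wick Coefficients]\label{prop:wick}
For both priors:
\begin{enumerate}
\item $c_w=O(\sqrt{q\kappa})$ for every word, and $c_w=O(\kappa)$ for admissible words.
\item For letters $a\ne b$ and possibly empty words $w,w'$,
\[
(x_a-x_b)\,c_{wabw'}=(1-\alpha)(\theta_bc_{waw'}-\theta_ac_{wbw'})+O(\sqrt\kappa).
\]
\item For every fixed finite set $\mathcal W$ of admissible words,
\[
\sum_{w\in\mathcal W}\frac{|c_w|^2}{q\theta_w}\le\E\|F\|_2^2+o(\kappa).
\]
\end{enumerate}
\end{proposition}

In the critical regime, the second relation becomes the recursion for divided differences. The following lemma connects that recursion with free Fisher information.

\begin{lemma}\label{lem:fock}
Let $\mu=\sum_a\theta_a\delta_{x_a}$ be a probability measure with finitely many distinct atoms. Suppose that complex numbers $f_w$, indexed by non-empty words, satisfy $\|f\|^2:=\sum_w\theta_w|f_w|^2<\infty$ and
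\[
(x_a-x_b)f_{wabw'}=f_{waw'}-f_{wbw'}
\]
for all $a\ne b$ and possibly empty $w,w'$. Then
\[
\Big|\sum_a\theta_ax_af_a\Big|^2\le\|f\|^2\Big(\int x^2\rd\mu-1+\Phi(\mu)\Big).
\]
\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
Along any sequence of designs:
\begin{enumerate}
\item In the low-rank regime, $\liminf\kappa\,\cR(\sO)\ge\sqrt{32/27}$.
\item In the critical regime, $\liminf\kappa^2\cR(\sO)/q\ge\cM(\xi_0)$.
\item In the parametric regime, $\liminf\kappa^2\cR(\sO)/(q-1)\ge1$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}
For $N\gg q$, all rank-one unitary designs have the same minimax risk to first order, and no other design improves on them. The choice of estimator does matter. By \eqref{eq:lse} and Proposition~\ref{prop:profile}, the LSE is asymptotically minimax exactly when $N\gg q^3$. For $q\ll N\ll q^3$, an asymptotically least favourable state is maximally mixed on a random subspace of dimension about $\kappa\sqrt{2/3}$, which is $\sqrt{2N/(3q)}$ over $\CC$.

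Three questions are not settled here. We do not determine the constant when $N=O(q)$. We do not treat measurements chosen adaptively, since our Gaussian reduction needs a design fixed in advance. Finally, the constant $C_\varepsilon$ comes from a compactness argument, so we give no rate of convergence in Theorem~\ref{thm:main}.

\appendix
\section{Proofs}\label{sec:proofs}
Proposition~\ref{prop:profile} and Theorem~\ref{thm:main} are proved last, and are not used in the other proofs.

\subsection{Free Convolution}
\begin{proof}[Proof of Lemma~\ref{lem:free}]
Write $G=G_\mu(z)$, $\eta=\im z$ and $g(x)=(z-G-x)^{-1}$. The imaginary part of \eqref{eq:pastur} gives
\begin{equation}\label{eq:t0}
1-\int|g|^2\rd\mu=\frac{\eta}{\im(z-G)}>0 .
\end{equation}
Hence $|G|\le1$. Differentiating \eqref{eq:pastur} gives $G'(1-\int g^2\rd\mu)=-\int g^2\rd\mu$, and
\[
\Big|1-\int g^2\rd\mu\Big|\ge\int(|g|^2-\re g^2)\,\rd\mu=2\int(\im g)^2\rd\mu\ge2(\im G)^2 .
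\]
So $|G'|\le(\im G)^{-2}$. As for any Cauchy transform of a positive measure, $|G'|\le|\im G|/\eta$. Together these give $|G'|\le\eta^{-2/3}$. Integration in $\eta$ yields the continuous extension and the bound $3h^{1/3}$, and Stieltjes inversion identifies the density.

Since $p_\mu\in L^1\cap L^\infty$, the function $G$ lies in the Hardy spaces $H^2$ and $H^3$ of the upper half-plane. Thus $G^2$ and $G^3$ lie in $H^1$. It follows that $G^2$ is the Cauchy transform of $-\im G^2/\pi=J_\mu p_\mu$, and that $\int\im G^3\,\rd y=0$. The latter is the equality of the two expressions for $\Phi$.

Finally, as $h\to0$, the quantity $\frac43\int(\im G(y+ih))^2p_\mu(y)\,\rd y$ converges to $\Phi(\mu)$ uniformly in $\mu$. It is the integral of a bounded continuous function against $(\mu\boxplus\mathsf{sc})^{\otimes3}$, so $\Phi$ is weakly continuous. Translation invariance is clear.
\end{proof}

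\subsection{Upper Bounds}
\begin{proof}[Proof of Proposition~\ref{prop:res}]
We have $\gamma\le1/2$, $\kappa\ge1$, $\gamma^2N=q$ and $\gamma\kappa=\alpha q\le2$.

\emph{Step 1: Preliminary bounds.} Let $\lambda=N^{-1}\sum_j\lambda_j$. For $u\in\CC^q$ and traceless $B\in\CC^{q\times q}$, the unitary design property gives
\begin{equation}\label{eq:mom}
\int L^2\rd\lambda\le3,\qquad\int|u^*v|^4\rd\lambda(v)\le\frac{3\|u\|^4}{q^2},\qquad\int|v^*Bv|^2\rd\lambda(v)\le\frac{2\|B\|_2^2}{q^2}.
\end{equation}
(When $\F=\R$, apply it to $\re(uu^*)$ and to the symmetrized real and imaginary parts of $B$.) By \eqref{eq:gram}, $\Tr\Sigma_j^2\le\Tr[\rho\,\fG_j[\rho]]$. Hence also
\begin{equation}\label{eq:sig}
\gamma\sum_j\Sigma_j=A+bI,\qquad\gamma^2\sum_j\Sigma_j\preceq3I,\qquad\gamma^2\sum_j\Tr\Sigma_j^2\le3 .
\end{equation}

Let $R_j=(z-Y+\gamma v_jv_j^*)^{-1}$, which is independent of $v_j$. Put $m_j=v_j^*R_jv_j$ and $s_j=(1-\gamma m_j)^{-1}$. The Sherman--Morrison formula gives
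\begin{equation}\label{eq:sm}
Rv_j=s_jR_jv_j,\qquad R-R_j=\gamma s_jR_jv_jv_j^*R_j=\gamma s_j^{-1}Rv_jv_j^*R .
\end{equation}
Since $s_j=1+\gamma v_j^*Rv_j$, both $s_j$ and $1/s_j$ are $O_z(1)$. The Efron--Stein inequality now gives \eqref{eq:res3}.

Since $m$ is the Cauchy transform of a probability measure, $-\im m\ge\eta|m|^2$. If $|\gamma m|\ge1/2$, this gives $|1-\gamma m|\ge\eta/(4\gamma)$; otherwise $|s|\le2$. So $s$, $1/s$ and $\omega$ are $O_z(1)$. Furthermore $\im s<0$ and $\omega-sx=z+b-s(x+b)$, so $\im(\omega-sx)\ge\eta$ for $x\ge0$.

Let $g(x)=(\omega-sx)^{-1}$. The identities $xg(x)=(\omega g(x)-1)/s$ and $g(x)-g(0)=sg(0)\,xg(x)$ show that $xg(x)$ and $g(x)-g(0)$ are $O_z(\min\{x,1\})$. Therefore
\begin{equation}\label{eq:gA}
\|Ag(A)\|_2+\|g(A)-g(0)I\|_2=O_z(\sqrt\kappa).
\end{equation}

\emph{Step 2: An approximate equation.} Let $v_j'$ be an independent copy of $v_j$. For deterministic $B$, we have $\E|v_j'^*Bv_j|^2=\Tr[\Sigma_jB\Sigma_jB^*]\le\|B\|_\infty^2\Tr\Sigma_j^2$. Conditioning on $R_j$ and using \eqref{eq:sm}, we get
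\begin{equation}\label{eq:swap}
\E|v_j'^*B(R-R_j)v_j'|=O_z(\gamma\|B\|_\infty\Tr\Sigma_j^2),\qquad\E|v_j'^*(R-R_j)v_j'|^2=O_z(\Tr\Sigma_j^2).
\end{equation}
The pairs $(v_j,R_j)$ and $(v_j',R_j)$ have the same law. So \eqref{eq:sig} and \eqref{eq:swap} imply
\begin{equation}\label{eq:mean}
\gamma\sum_j\E[v_j^*BR_jv_j]=\Tr[B\bar R(A+bI)]+O_z(\|B\|_\infty).
\end{equation}
Taking $B=I$ and multiplying by $\gamma$ gives
\begin{equation}\label{eq:first}
\gamma^2\sum_j\E[m_j-m]=\gamma\Tr[A\bar R]-\alpha qm+O_z(1)=O_z(1).
\end{equation}

Define
\[
\mathcal E:=\bar R(\omega-sA)-I=(z+b)\bar R-I-s\bar R(A+bI),\qquad V:=\gamma^2\sum_j\E|m_j-m|^2 .
\]
We have $(z+b)R-I=\gamma\sum_js_jR_jv_jv_j^*$ and $s_j-s=\gamma ss_j(m_j-m)$. Together with \eqref{eq:mean}, this gives
\[
\Tr[B\mathcal E]=s\gamma^2\sum_j\E\big[s_j(m_j-m)\,v_j^*BR_jv_j\big]+O_z(\|B\|_\infty).
\]
For general $B$, apply Cauchy--Schwarz and the bound $\gamma^2\sum_j\E\|B^*v_j\|^2\le3\|B\|_2^2$. For $B=I$, use \eqref{eq:first} and the identity $s_jm_j=sm+ss_j(m_j-m)$. We obtain
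\begin{equation}\label{eq:E}
\|\mathcal E\|_2=O_z(1+\sqrt V),\qquad\Tr\mathcal E=O_z(1+V).
\end{equation}

\emph{Step 3: The bound on $V$.} Replace $m_j$ by $v_j'^*Rv_j'$, using \eqref{eq:sig} and \eqref{eq:swap}. This gives
\begin{equation}\label{eq:V}
V\le O_z(1)+2q\int L(u)\,|u^*(\bar R-mI)u|^2\rd\lambda(u)+2q\int L(u)\Var(u^*Ru)\,\rd\lambda(u).
\end{equation}
In the middle term, bound one factor $|u^*(\bar R-mI)u|$ by $2/\eta$, and then use Cauchy--Schwarz and \eqref{eq:mom}. This term is $O_z(\|\bar R-mI\|_2)$.

We claim that the last term is $O_z(1)$. By Efron--Stein and \eqref{eq:sm},
\[
\Var(u^*Ru)\le O_z(\gamma^2)\sum_j\E\big[|u^*R_jv_j|^4+|u^*R_j^*v_j|^4\big].
\]
The two summands are treated in the same way, with $\bar z$ in place of $z$ for the second. So it suffices to show that
\[
\frac1N\sum_j\E\iint L(u)L(v)\,|u^*R_jv|^4\,\rd\lambda(u)\rd\lambda_j(v)=O_z(q^{-2}).
\]
Use $2L(u)L(v)\le L(u)^2+L(v)^2$. For the part with $L(v)^2$, integrate in $u$ first and apply \eqref{eq:mom}. For the part with $L(u)^2$, fix a unit vector $u$. The last expression in \eqref{eq:sm} and the bound $\int|v_j^*Rv|^2\rd\lambda_j(v)\le\eta^{-2}/q$ give
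\[
\frac1N\sum_j\int|u^*R_jv|^4\rd\lambda_j(v)\le8\int|u^*Rv|^4\rd\lambda(v)+O_z\Big(\frac{\gamma^4}{qN}\Big)\sum_j|u^*Rv_j|^2 .
\]
Here $\sum_j|u^*Rv_j|^2=\gamma^{-1}u^*R(Y+bI)R^*u=O_z(\gamma^{-2})$. The right-hand side is thus $O_z(q^{-2})$ for every $u$ and every realization. Integrating against $L(u)^2\rd\lambda(u)$ proves the claim.

Finally, $\bar R=g(A)+\mathcal Eg(A)$, so \eqref{eq:gA} and \eqref{eq:E} give
\[
\|\bar R-mI\|_2\le\|\bar R-g(0)I\|_2=O_z(\sqrt\kappa+\sqrt V).
\]
By \eqref{eq:V}, $V=O_z(\sqrt\kappa+\sqrt V)$, and hence $V=O_z(\sqrt\kappa)$. Now $\Tr\mathcal E=O_z(\sqrt\kappa)$ is \eqref{eq:res1}, because $q\alpha sm^2=O_z(1)$. Also $|\Tr[\mathcal Eg(A)A]|\le\|\mathcal E\|_2\|Ag(A)\|_2=O_z(\kappa^{3/4})$, which is \eqref{eq:res2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to bound the risk along an arbitrary sequence of states. Let $a_1,\dots,a_q$ be the eigenvalues of $A$. For real $\psi\in C_c^\infty(\R)$, \eqref{eq:lse} gives
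\begin{equation}\label{eq:risk}
\E\|Y-\psi(Y)-A\|_2^2\le q+2\,\E\Tr[A\psi(Y)]+\E\Tr[\psi(Y)^2-2Y\psi(Y)].
\end{equation}
In both regimes $\gamma\to0$, so $s\to1$ for fixed $z$. If $\omega\to\omega_\infty$, then $(\omega-sx)^{-1}\to(\omega_\infty-x)^{-1}$ uniformly in $x\ge0$. The same holds after multiplication by $x$.

\emph{Low-rank regime.} We use three kinds of probability measures.
\begin{itemize}
\item $\pi_a$ has Cauchy transform $\Pi_a(z)=(z-a-G_0(z))^{-1}$ and mean $a\ge0$. It is carried by $[-2,2]$, except that for $a>1$ it has an atom of mass $1-a^{-2}$ at $y(a):=a+1/a$.
\item $\mathsf{mp}_\gamma$ has Cauchy transform $H_\gamma(z)=(z-G_0(z-\gamma))^{-1}$. It is the Marchenko--Pastur law with mean $0$, variance $1$ and support $[\gamma-2,\gamma+2]$.
\item $\mathsf{as}$ is the arcsine law on $[-2,2]$, with Cauchy transform $-G_0'/G_0=(z^2-4)^{-1/2}$.
\end{itemize}
Put $\delta=(z-sm)m-1$. By \eqref{eq:res1}, $\delta=O_z(\xi)$. Since $1/m=1/(sm)+\gamma$,
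\[
sm+\frac1{sm}=z-\frac\delta m-\gamma,\qquad\im(sm)<0 .
\]
If $|\delta|\le1/2$, then $1/m=O_z(1)$. If also $|\delta/m|\le\eta/2$, the last display forces $sm=G_0(z-\delta/m-\gamma)$, that is,
\begin{equation}\label{eq:stab}
m=H_\gamma(z-\delta/m).
\end{equation}
In that case $m-H_\gamma(z)=O_z(\xi)$. If one of the two conditions fails, then $1=O_z(\xi)$, and the same bound holds trivially. Consequently the functions
\[
\Theta_1=\frac1\kappa\Big(\Tr[A\bar R]-\sum_ka_k\Pi_{a_k}(z)\Big),\qquad
\Theta_2=\frac1\kappa\Big(qm-qH_\gamma(z)-\sum_k\frac{a_k\Pi_{a_k}(z)}{\sqrt{z^2-4}}\Big)
\]
are both $O_z(1)$.

For fixed $z$, \eqref{eq:stab} eventually holds, so $m\to G_0(z)$ and $\omega\to z-G_0(z)$. Then $\Theta_1\to0$ by \eqref{eq:res2}. Expanding \eqref{eq:stab} to first order and using \eqref{eq:res1},
\[
q(m-H_\gamma(z))=-\frac{G_0'(z)}{G_0(z)}\,q\delta+o(\kappa)=\frac{\Tr[A\bar R]}{\sqrt{z^2-4}}+o(\kappa).
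\]
So $\Theta_2\to0$ as well.

By the Helffer--Sj\"ostrand formula \cite[Chapter 8]{DS}, each $\phi\in C_c^\infty(\R)$ can be written as $\phi(y)=\int_\CC\chi(z)(z-y)^{-1}\rd^2z$. Here $\chi$ has compact support and is $O(|\im z|^k)$ for every $k$. Dominated convergence, with complex conjugation in the lower half-plane, gives
\begin{align*}
\E\Tr[A\phi(Y)]&=\sum_ka_k\int\phi\,\rd\pi_{a_k}+o(\kappa),\\
\E\Tr\phi(Y)&=q\int\phi\,\rd\mathsf{mp}_\gamma+\sum_ka_k\iint\frac{\phi(y)-\phi(y')}{y-y'}\,\rd\pi_{a_k}(y)\,\rd\mathsf{as}(y')+o(\kappa).
\end{align*}
Apply these in \eqref{eq:risk} with $\psi(y)=y-f_h(y)$, for which $\psi^2-2y\psi=f_h^2-y^2$. Eventually $f_h$ vanishes on the support of $\mathsf{mp}_\gamma$, so the terms $q$ and $-q$ cancel. What remains is $\sum_k\ell(a_k)+o(\kappa)$. Here $\ell(a)=2a^2-a^2=a^2$ for $a\le1$. For $a>1$, writing $f=f_h(y(a))$ and using $\sqrt{y(a)^2-4}=a-1/a$,
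\[
\ell(a)=2a\big(a-(1-a^{-2})f\big)+f^2-a^2=2-a^{-2}+\big(f-(a-1/a)\big)^2\le2-a^{-2}+h^2 .
\]
The maximum of $2/a-1/a^3$ over $a\ge1$ is $\sqrt{32/27}>1$, attained at $a^2=3/2$. Hence $\ell(a)\le(\sqrt{32/27}+h^2)\,a$ for all $a\ge0$. Since $\sum_ka_k=\kappa$, the first assertion follows.

\emph{Critical regime.} The spectral distribution of $A$ has mean $\xi$. Along a subsequence it converges weakly to some $\mu\in\mathscr P(\xi_0)$. By \eqref{eq:res1} and \eqref{eq:res2}, every limit point $G$ of $m$ satisfies
\[
(z-G)G-1=\int\frac{x}{z-G-x}\,\rd\mu(x),
\]
which is equivalent to \eqref{eq:pastur}. Thus $m\to G_\mu$ and $q^{-1}\Tr[A\bar R]\to zG_\mu-1-G_\mu^2$.

By \eqref{eq:res3}, the spectral distribution of $Y$ converges weakly in probability to $p_\mu\,\rd y$. The positive measures $\phi\mapsto q^{-1}\E\Tr[A\phi(Y)]$ have bounded mass. By Lemma~\ref{lem:free} and Stieltjes inversion, they converge vaguely to $(y-J_\mu)p_\mu\,\rd y$. So \eqref{eq:risk} gives
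\begin{equation}\label{eq:sure}
\limsup\frac1q\E\|Y-\psi(Y)-A\|_2^2\le1+\int(\psi^2-2\psi J_\mu)p_\mu=1-\Phi(\mu)+\int(\psi-J_\mu)^2p_\mu .
\end{equation}
We have $q^{-1/2}\|\psi(Y)-\tilde\psi(Y)\|_2\le\sup|\psi-\tilde\psi|$. Hence \eqref{eq:sure} extends to $\psi=2\re G_\mu(\cdot+ih)$, which is continuous and vanishes at infinity. The functions $\hat J_h$ are bounded by $2/h$. They converge to this $\psi$ uniformly in probability, because their kernel is bounded and Lipschitz. So we may also replace $\psi$ by $\hat J_h$ on the left of \eqref{eq:sure}. Since $|\psi-J_\mu|\le6h^{1/3}$ and $1-\Phi(\mu)\le\cM(\xi_0)$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pls}]
Let $A=xP$, where $P$ is a projection of rank $\lceil\kappa/2\rceil$, so that $x\le2$ and $x\to2$. The rescaled projection is $\hat A=(Y-\tau)_+$, with $\tau$ determined by $\Tr\hat A=\kappa$. By the preceding proof and \eqref{eq:res3}, the spectral distribution of $Y$ tends to $\mathsf{sc}$ in probability. As $\kappa=o(q)$, for each $\delta>0$ we have $\tau\ge2-\delta$ with probability tending to one. Since always $\Tr[A\hat A]\le2\kappa$,
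\[
\E\Tr[A\hat A]\le\E\Tr[A(Y-2+\delta)_+]+o(\kappa).
\]
The probability measures $\phi\mapsto\kappa^{-1}\E\Tr[A\phi(Y)]$ converge weakly to $\pi_2$. Their second moments are bounded, since $\E Y^2\preceq A^2+\gamma^2\sum_j\Sigma_j\preceq7I$. The measure $\pi_2$ has mass $3/4$ at $5/2$ and the rest on $[-2,2]$. Letting $\delta\to0$ gives $\limsup\kappa^{-1}\E\Tr[A\hat A]\le3/8$. Therefore
\[
\E\|\hat A-A\|_2^2\ge\Tr A^2-2\,\E\Tr[A\hat A]\ge(5/4-o(1))\kappa.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
Conjugation acts irreducibly on $\HH_0$. Hence, for $B\in\HH_0$,
\begin{equation}\label{eq:schur}
UBU^*\text{ has mean zero and covariance }D^{-1}\|B\|_2^2\,\Id\text{ on }\HH_0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
All observations below are conditionally independent given $A$. Observing $T(\fC_1)$ is equivalent to observing $\alpha^{-1}\fC_1^{1/2}[A]$ in standard Gaussian noise. The pair $(T(\fC_1),T(\fC_2))$ is equivalent to $T(\fC_1+\fC_2)$, because its sum is sufficient.

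We use two standard facts \cite{GSV,PP}. Let $X$ be a bounded random vector, $S$ any side information, and $Z_t=\sqrt t\,X+Z_0$ with $Z_0$ standard Gaussian and independent of $(X,S)$. Then
\begin{equation}\label{eq:immse}
\frac{\rd}{\rd t}\mathsf I(X;Z_t\mid S)=\frac12\mmse(X\mid S,Z_t),\qquad
\frac{\rd}{\rd t}\mmse(X\mid S,Z_t)=-\E\|\mathrm{Cov}(X\mid S,Z_t)\|_2^2 .
\end{equation}
The last expression lies in $[-\E\|X\|^4,0]$.

\emph{Step 1: Replacing the outcomes.} Let $u$ be uniform on the sphere, $\zeta$ a standard Gaussian vector in $\F^q$, and $B\in\HH_0$. Independence of the length and direction of $\zeta$ gives $\E(q\,u^*Bu)^4\le\E(\zeta^*B\zeta)^4\le C\|B\|_2^4$. By \eqref{eq:prior}, for each fixed unit vector $v$, the prior therefore satisfies
\begin{equation}\label{eq:L4}
\E(L(v)-1)^4\le C\kappa^{-2}.
\end{equation}
Let $S$ be conditionally independent of $v_j$ given $A$. Put $\hat L=\E[L\mid S]$ and $Q=\int\E(L-\hat L)^2\rd\lambda_j$. For $t\ge-1$ we have $|(1+t)\log(1+t)-t-t^2/2|\le C|t|^3$. With Jensen's inequality and \eqref{eq:L4}, this gives
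\[
\mathsf I(A;v_j\mid S)=\int\E[L\log L-\hat L\log\hat L]\,\rd\lambda_j=Q/2+O(\kappa^{-3/2}).
\]
The observation $T(\fG_j/N)$ amounts to observing $X=\sqrt q\,\fG_j^{1/2}[\rho-I/q]$ in standard noise. Here $\|X\|_2^2=\int(L-1)^2\rd\lambda_j$ and $\mmse(X\mid S)=Q$. By \eqref{eq:immse} and \eqref{eq:L4},
\[
\mathsf I(A;T(\fG_j/N)\mid S)=Q/2+O(\kappa^{-2}).
\]
Write $\mathbf v=(v_1,\dots,v_N)$ and $Z=T(\kappa^{-1/4}\alpha\,\Id)$. Replace the outcomes one at a time, taking for $S$ all the other observations. Since $N\le Cq\kappa^2$,
\begin{equation}\label{eq:lind}
|\mathsf I(A;\mathbf v)-\mathsf I(A;T(\fG))|+|\mathsf I(A;\mathbf v,Z)-\mathsf I(A;T(\fG),Z)|\le Cq\sqrt\kappa .
\end{equation}

\emph{Step 2: Removing the large eigenvalues.} By \eqref{eq:gram}, $\fG_>$ has rank at most $q\sqrt\kappa$ and norm at most $1$. By \eqref{eq:prior} and \eqref{eq:schur}, each coordinate of $\alpha^{-1}\fG_>^{1/2}[A]$ has variance at most $C\kappa$. The Gaussian capacity bound gives $\mathsf I(A;T(\fG_>))\le Cq\sqrt\kappa\log\kappa$. Conditional independence gives $\mathsf I(A;T(\fG))\le\mathsf I(A;T(\fG_\le))+\mathsf I(A;T(\fG_>))$. Also $\mathsf I(A;T(\fG),Z)\ge\mathsf I(A;T(\fG_\le),Z)$. Combining these with \eqref{eq:lind},
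\[
\mathsf I(A;Z\mid\mathbf v)\ge\mathsf I(A;Z\mid T(\fG_\le))-Cq\sqrt\kappa\log\kappa .
\]
The observation $Z$ is equivalent to $\sqrt t\,A$ in standard noise, with $t=\kappa^{-1/4}/\alpha\ge q\kappa^{-1/4}/2$. By \eqref{eq:immse}, the left-hand side is at most $\frac t2\mmse(A\mid\mathbf v)$. The information on the right is at least $\frac t2\mmse(A\mid T(\fG_\le),Z)=\frac t2\mmse(A\mid T(\fC))$. Dividing by $t/2$ completes the proof.
\end{proof}

Suppose that a centered Gaussian matrix $W\in\HH$ has covariance at most $\epsilon\,\Id$. Splitting a matrix $B\in\F^{q\times q}$ into its self-adjoint and skew-adjoint parts gives
\begin{equation}\label{eq:var}
\E|\Tr[WB]|^2\le\epsilon\|B\|_2^2 .
\end{equation}

\begin{lemma}[Crossings]\label{lem:cross}
Let $W_1,\dots,W_n\in\HH$ be independent centered Gaussian matrices with covariances at most $\epsilon\,\Id$ and with $\E W_i^2\preceq2I$. Let $X$ be a product in which each $W_i$ occurs twice and all other factors are deterministic contractions. If two indices occur in the order $i,j,i,j$, then $\|\E X\|_\infty\le C_n\epsilon$.
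\end{lemma}

\begin{proof}
If the two occurrences of some $W_i$ are separated only by a deterministic contraction $B$, replace $W_iBW_i$ by its expectation, whose norm is at most $2$. This does not remove the crossing pair. After repeating this and rescaling, we may assume that no such index remains.

Apply the factors of $X$ successively to a unit vector. Right after the second occurrence of each $W_i$, take the expectation $\E_i$ over $W_i$. The final vector is $\E X$ applied to the initial one. Each step multiplies the $L^2$ norm by at most $\sqrt2$. At a first occurrence, this holds because the current vector $y$ is independent of $W_i$. At a second occurrence, it holds because $|e^*\E_i[W_iy]|^2\le\E\|W_ie\|^2\,\E_i\|y\|^2$ for every unit vector $e$. It is thus enough to find one intermediate vector of $L^2$ norm $O(\epsilon)$.

Consider the first time that an index, say $i$, occurs for the second time. The preceding random factor is the first occurrence of some $W_j$ with $j\ne i$. The vector obtained at this time is
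\[
y'=\E_i[W_iBW_jB'W_i]\,y .
\]
Here $B$ is a deterministic contraction, and $B',y,W_i,W_j$ are independent. Moreover $\E\|y\|^2\le2^n$ and $\E[B'^*B']\preceq2^nI$.

Diagonalize the covariance to write $W_i=\sum_k\zeta_kC_k$, where the $\zeta_k$ are independent standard Gaussians and the $C_k\in\HH$ are orthogonal with $\|C_k\|_2^2\le\epsilon$. The $l$-th coordinate of $y'$ is $\Tr[W_j\sum_kB'C_ky\,e_l^*C_kB]$. By \eqref{eq:var} and orthogonality,
\[
\E_j\|y'\|^2\le\epsilon\sum_l\Big\|\sum_k(B'C_ky)(e_l^*C_k)\Big\|_2^2=\epsilon\sum_k\|C_k\|_2^2\|B'C_ky\|^2\le\epsilon^2\sum_k\|B'C_ky\|^2 .
\]
Since $\sum_kC_k^2\preceq2I$, we get $\E\|y'\|^2\le2^{2n+1}\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wick}]
Let $(E_i)$ be an orthonormal basis of $\HH$. Let $(K_l)$ be an orthonormal basis of the real space of skew-adjoint matrices. Direct computation gives
\begin{equation}\label{eq:complete}
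\sum_iE_iBE_i=\tfrac\beta2\Tr[B]I+\tfrac{2-\beta}2B^\top,\qquad\sum_lK_lBK_l=-\tfrac\beta2\Tr[B]I+\tfrac{2-\beta}2B^\top .
\end{equation}
Put $\delta=\kappa^{-1/4}$, and let $\tilde W$ be centered Gaussian with covariance $\fG+\delta\alpha\,\Id\succeq\fC$. Since $vv^*Bvv^*=(v^*Bv)vv^*$,
\begin{equation}\label{eq:K}
\fK[B]:=\E[\tilde WB\tilde W]=\fG[B]+\delta(1-\alpha)\Tr[B]\,I/q+\delta\alpha\tfrac{2-\beta}2B^\top .
\end{equation}
Thus $\|\fK[B]\|_2\le2\|B\|_2$ and $\E W^2\preceq\fK[I]\preceq2I$. Also $\fC\preceq\epsilon\,\Id$ with $\epsilon=\kappa^{-1/2}+\delta\alpha\to0$.

Let $W_1,W_2,\dots$ be independent copies of $W$. Wick products of different degrees are orthogonal. For $n$-linear $M$, Wick's theorem gives
\begin{equation}\label{eq:iso}
\E\|\wick M\|_2^2=\sum_{\sigma\in S_n}\E\Tr\big[M(W_1,\dots,W_n)M(W_{\sigma(1)},\dots,W_{\sigma(n)})^*\big]\le n!\,\E\|M(W_1,\dots,W_n)\|_2^2 .
\end{equation}

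\emph{Part 1.} Multiplying a matrix on either side by an independent $W_i$ at most doubles its expected squared Frobenius norm. Starting from any projection in the word, we get $\E\|\wick{M_w}\|_2^2\le n!\,2^n\min_kd_{a_k}$. Since $\E\|F\|_2^2\le\|A\|_2^2\le C\kappa$, Cauchy--Schwarz gives the claim.

\emph{Part 2.} For $B\in\HH$, let $\bar F(B)=\E_WF(\alpha^{-1}\fC[B]+W)$, where $F$ is viewed as a bounded function of the observation. By the Cameron--Martin formula,
\[
\bar F(A+\alpha B)=\E_W\Big[F\exp\big(\Tr[BW]-\tfrac12\Tr[B\,\fC[B]]\big)\Big].
\]
So $\bar F$ is smooth. The exponential is the generating function of the Wick products. Hence, for every $n$-linear $M$ depending continuously on $U$,
\begin{equation}\label{eq:Lambda}
\Lambda(M):=\E\Tr[F\,\wick M]=\alpha^n\sum_{i_1,\dots,i_n}\E\Tr\big[\partial_{i_1}\cdots\partial_{i_n}\bar F(A)\,M(E_{i_1},\dots,E_{i_n})\big].
\end{equation}

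For skew-adjoint $K$, let $\nabla_K$ be the derivative along $U\mapsto e^{tK}U$ at $t=0$. Then $\nabla_KP_a=[K,P_a]$. By invariance of Haar measure, $\E\nabla_K\phi=0$ for every smooth function $\phi$ of $U$. Let $M^K$ be the map obtained from $M_{wabw'}$ by inserting $K$ in the slot between the displayed letters $a$ and $b$. Apply $\E\nabla_K\phi=0$ to the integrand in \eqref{eq:Lambda} for $M^K$, multiply by $\alpha$, and sum over $K=K_l$.

When the derivative falls on $\bar F$, it produces $\sum_i\Tr[E_i[K_l,A]]\,\partial_i$. Since $\sum_l\Tr[E_i[K_l,A]]\,K_l=[E_i,A]$ and $P_a[E_i,A]P_b=(x_b-x_a)P_aE_iP_b$, we obtain the exact identity
\begin{equation}\label{eq:ibp}
(x_a-x_b)\,c_{wabw'}=\alpha\,\Lambda\Big(\sum_l\nabla_{K_l}M^{K_l}\Big).
\end{equation}
By \eqref{eq:complete}, differentiating the two projections adjacent to the inserted matrix gives
\[
\sum_l\big([K_l,P_a]K_lP_b+P_aK_l[K_l,P_b]\big)=\sum_l\big(K_lP_aK_lP_b-P_aK_lP_bK_l\big)=\tfrac\beta2(d_bP_a-d_aP_b).
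\]
As $\alpha\beta q/2=1-\alpha$, this contributes $(1-\alpha)(\theta_bc_{waw'}-\theta_ac_{wbw'})$ to \eqref{eq:ibp}.

Differentiating any other projection gives two terms of the form
\[
\pm\sum_lB_1K_lXK_lB_2=\pm\big(-\tfrac\beta2\Tr[X]\,B_1B_2+\tfrac{2-\beta}2B_1X^\top B_2\big).
\]
Here $B_1,X,B_2$ are products of projections and slots. Each remaining slot occurs exactly once, and $X$ contains at least one slot. Fill the slots with independent copies of $W$ and condition on $U$. Then $\E|\Tr X|^2\le Cq$ by \eqref{eq:var}, and $\Tr X$ is independent of $B_1B_2$. Both $\E\|B_1B_2\|_2^2$ and $\E\|B_1X^\top B_2\|_2^2$ are at most $Cq$. By \eqref{eq:iso}, the Wick product of such a term has $L^2$ norm $O(q)$. Its contribution to \eqref{eq:ibp} is therefore $O(\alpha q\sqrt\kappa)=O(\sqrt\kappa)$.

\emph{Part 3.} Put $t_w=\overline{c_w}/(q\theta_w)$, which is bounded by Part 1. We claim that
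\begin{equation}\label{eq:gramw}
\E\Big\|\sum_{w\in\mathcal W}t_w\,\wick{M_w}\Big\|_2^2\le\sum_{w\in\mathcal W}|t_w|^2q\theta_w+o(\kappa).
\end{equation}
Part 3 then follows by expanding $\E\|F-\sum_wt_w\wick{M_w}\|_2^2\ge0$. By orthogonality, we may assume that all words have $n+1$ letters. Apply the equality in \eqref{eq:iso} to $M=\sum_wt_wM_w$.

If $\sigma$ is not the identity, the sequence $1,\dots,n,\sigma(n),\dots,\sigma(1)$ contains a crossing, and so does each cyclic shift of it. For each pair of words, rotate the trace so that a projection of rank $O(\kappa)$ comes first. Lemma~\ref{lem:cross}, applied conditionally on $U$, bounds the expectation by $O(\epsilon\kappa)=o(\kappa)$.

The identity permutation contributes $\E\|M(W_1,\dots,W_n)\|_2^2$. By Jensen's inequality, this does not decrease when the $W_i$ are replaced by independent copies of $\tilde W$. After this replacement, the words $w=a_0\cdots a_n$ and $w'=b_0\cdots b_n$ contribute $t_w\overline{t_{w'}}$ times
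\begin{equation}\label{eq:nested}
\E\Tr\Big[P_{a_0}\fK\big[P_{a_1}\cdots\fK[P_{a_n}P_{b_n}]\cdots P_{b_1}\big]P_{b_0}\Big].
\end{equation}
By \eqref{eq:gram}, \eqref{eq:prior} and \eqref{eq:schur}, $\E\|\fG[P_a-\theta_aI]\|_2^2\le C\kappa\Tr[\fG^2]/D\le C\kappa/q$. Hence \eqref{eq:K} gives
\[
\fK[P_a]=(1+\delta(1-\alpha))\,\theta_aI+\Delta_a,\qquad\E\|\Delta_a\|_2^2\le C\kappa/q .
\]
Evaluate \eqref{eq:nested} from the inside out. The map $\fK$ and multiplication by projections are bounded in Frobenius norm, so the accumulated error has $L^2$ norm $O(\sqrt{\kappa/q})$. The expectation of its trace is thus $O(\sqrt\kappa)$. The main term is $(1+\delta(1-\alpha))^nq\theta_w$ if $w=w'$, and zero otherwise. Since $q\theta_w=O(\kappa)$ and $\delta\to0$, this proves \eqref{eq:gramw}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fock}]
Fix $n$. By Hermite interpolation, choose a polynomial $\phi$ with $\phi^{(k)}(x_a)/k!=f_{a\cdots a}$, the word having $k+1$ letters, for all $a$ and all $k\le n$. Every non-constant word has two distinct adjacent letters. Induction on $k\le n$ therefore shows that $f_{a_0\cdots a_k}$ is the divided difference $\phi[x_{a_0},\dots,x_{a_k}]$. In particular, $f_w$ is symmetric in the letters of $w$. With the convention $f_\emptyset=0$, it also satisfies
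\begin{equation}\label{eq:dd}
(x_{a_0}-x_{a_n})f_{a_0\cdots a_n}=f_{a_0\cdots a_{n-1}}-f_{a_1\cdots a_n}.
\end{equation}

On the Hilbert space of families $(\varphi_w)$ with squared norm $\sum_w\theta_w|\varphi_w|^2$, define, for $w=a_0\cdots a_n$,
\[
(\mathcal L\varphi)_w=x_{a_0}\varphi_w+\varphi_{a_1\cdots a_n}+\sum_b\theta_b\varphi_{bw},\qquad
(\mathcal L'\varphi)_w=x_{a_n}\varphi_w+\varphi_{a_0\cdots a_{n-1}}+\sum_b\theta_b\varphi_{wb},
\]
again with $\varphi_\emptyset=0$. In each operator, the second term is an isometry and the third is its adjoint. So both operators are bounded and self-adjoint. They commute: on words with at least two letters they act at opposite ends, and at a one-letter word $a$ both products equal
\[
x_a^2\varphi_a+x_a\sum_b\theta_b(\varphi_{ab}+\varphi_{ba})+\sum_b\theta_b\varphi_b+\sum_{b,c}\theta_b\theta_c\varphi_{bac}.
\]
Symmetry and \eqref{eq:dd} give $\mathcal Lf=\mathcal L'f$.

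Let $\mathbf x$ be the vector equal to $x_a$ at the word $a$ and to zero on longer words. Let $\mathcal P$ be the orthogonal projection onto $\ker(\mathcal L-\mathcal L')$. Then $|\sum_a\theta_ax_af_a|=|\langle f,\mathbf x\rangle|\le\|f\|\,\|\mathcal P\mathbf x\|$, and it remains to compute $\|\mathcal P\mathbf x\|$.

For $z=y+i\eta$ and real $y_1,y_2$,
\[
\frac\eta\pi\int\frac{\rd y}{(z-y_1)(\bar z-y_2)}=\frac{2i\eta}{y_2-y_1+2i\eta}.
\]
As $\eta\to0$, this converges boundedly to the indicator of $\{y_1=y_2\}$. The joint spectral theorem gives
\begin{equation}\label{eq:diag}
\|\mathcal P\mathbf x\|^2=\lim_{\eta\to0}\frac\eta\pi\int\big\langle(z-\mathcal L)^{-1}\mathbf x,(z-\mathcal L')^{-1}\mathbf x\big\rangle\,\rd y .
\end{equation}
Put $g_a=(z-G_\mu(z)-x_a)^{-1}$ and $t_k=\sum_a\theta_ax_a^k|g_a|^2$. Since $\sum_a\theta_ag_a=G_\mu(z)$, substitution shows that
\[
\big((z-\mathcal L)^{-1}\mathbf x\big)_w=g_{a_0}\cdots g_{a_n}x_{a_n},\qquad\big((z-\mathcal L')^{-1}\mathbf x\big)_w=x_{a_0}g_{a_0}\cdots g_{a_n}.
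\]
These vectors have finite norm because $t_0<1$ by \eqref{eq:t0}. Their inner product is $t_2+t_1^2/(1-t_0)$. By \eqref{eq:t0} again, the integrand in \eqref{eq:diag}, including the factor $\eta/\pi$, equals
\[
\pi^{-1}\big[\eta\,t_2+t_1^2\,\im(z-G_\mu(z))\big].
\]
For $\eta\le1$ this is at most $C/(1+y^2)$, since $t_0\le1$ and $|G_\mu|\le1$. Where $p_\mu(y)=0$, it tends to zero. Where $p_\mu(y)>0$, the identity $\sum_a\theta_ax_ag_a=zG_\mu-G_\mu^2-1$ gives
\[
t_1=-\frac{\im(zG_\mu-G_\mu^2)}{\im(z-G_\mu)}\longrightarrow y-J_\mu(y).
\]
Hence $\|\mathcal P\mathbf x\|^2=\int(y-J_\mu)^2p_\mu\,\rd y$. Now $\int y^2p_\mu=\int x^2\rd\mu+1$. Also $\int yJ_\mu p_\mu=1$, by Lemma~\ref{lem:free} and the expansion $G_\mu^2=z^{-2}+O(z^{-3})$. So $\|\mathcal P\mathbf x\|^2=\int x^2\rd\mu-1+\Phi(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Section~\ref{ssec:meas}, we may assume that the designs are rank-one. In the first two regimes, Proposition~\ref{prop:gauss} and the definition of $F$ give
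\begin{equation}\label{eq:bayes}
\kappa^2\cR(\sO)\ge\Tr A^2-\E\|F\|_2^2-o(\kappa),\qquad\E\|F\|_2^2=\E\Tr[FA]=\sum_ax_ac_a .
\end{equation}

\emph{Low-rank regime.} Here $x_1\to x:=\sqrt{3/2}$ and $\theta_0\to1$. We use the three parts of Proposition~\ref{prop:wick} in turn. By the first, $\theta_1c_{0\cdots0}=O(\xi\sqrt{q\kappa})=o(\kappa)$. By the second, removing a zero next to the single $1$ in a word multiplies its coefficient by $x$, up to $o(\kappa)$. Hence
\[
c_{0^i10^j}=x^{-i-j}c_1+o(\kappa),\qquad i,j\ge0 .
\]
Let $c\ge0$ be a limit point of the bounded sequence $c_1/d_1$. The third part, applied to these words with $i,j\le n$, gives $c^2\sum_{i,j\le n}x^{-2i-2j}\le xc$. Letting $n\to\infty$, we get $c\le x(1-x^{-2})^2$. By \eqref{eq:bayes},
\[
\liminf\kappa\,\cR(\sO)\ge\frac{x^2-x^2(1-x^{-2})^2}{x}=\frac{2-x^{-2}}{x}=\sqrt{32/27}.
\]

\emph{Critical regime.} Pass to a subsequence along which $q^{-1}\E\|F\|_2^2\to e$ and $c_w/(q\theta_w)\to f_w$ for every word. By Proposition~\ref{prop:wick}, $f$ satisfies the hypotheses of Lemma~\ref{lem:fock} for $\mu$, with $\|f\|^2\le e$. By \eqref{eq:bayes}, $\sum_a\bar\theta_a\bar x_af_a=e$. The lemma gives $e\le\int x^2\rd\mu-1+\Phi(\mu)$; the right-hand side is non-negative by its proof, which covers the case $e=0$. Hence
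\[
\liminf\kappa^2\cR(\sO)/q\ge1-\Phi(\mu).
\]
Finitely supported laws with mean less than $\xi_0$ are weakly dense in $\mathscr P(\xi_0)$. Each has a translate of the kind allowed in Section~\ref{ssec:lower}. Since $\Phi$ is continuous and translation invariant, the supremum of the right-hand side is $\cM(\xi_0)$.

\emph{Parametric regime.} Let $\varphi$ be the standard Gaussian density on $\HH_0$. Choose an absolute constant $C_0\ge1$ such that $\{\|Z\|_\infty\le C_0\sqrt q\}$ has Gaussian measure at least $1/2$. The function $\chi(Z)=\min\{1,(2-\|Z\|_\infty/(C_0\sqrt q))_+\}$ is $1$-Lipschitz. Draw $Z$ from the density proportional to $\chi^2\varphi$, whose Fisher information has trace at most
\[
2\int\|2\nabla\chi-\chi Z\|_2^2\,\varphi\le16+4D\le20D .
\]
For $\delta\in(0,1)$, set $\rho=I/q+\delta Z/(2C_0q^{3/2})$. Then $\rho\succeq(1-\delta)I/q$, and the trace $\mathcal J$ of the Fisher information of the prior on $\rho$ is at most $CDq^3/\delta^2$. The Fisher information of one outcome has trace
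\[
\int\frac{q^2\|vv^*-I/q\|_2^2}{L(v)}\,\rd\lambda_j(v)\le\frac{q(q-1)}{1-\delta}.
\]
The van Trees inequality \cite{GL} bounds the Bayes risk below by $D^2$ divided by the sum of $\mathcal J$ and the expected trace of the Fisher information of the data. Therefore
\[
\cR(\sO)\ge\frac{D^2}{Nq(q-1)/(1-\delta)+CDq^3/\delta^2}\ge\frac{q-1}{\kappa^2}\Big(\frac1{1-\delta}+\frac{2C}{\delta^2\xi^2}\Big)^{-1}.
\]
Let $\xi\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{The Risk Profile and the Main Theorem}
\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Monotonicity is clear. For a density $p$, write $\mathcal I(p)=\frac{4\pi^2}3\int p^3$. Let $p_*(y)=c\sqrt{(5/2-y)_+}$ on $[0,\infty)$, normalized to be a density. It has mean $1$ and $\int p_*^3=27/125$, so $\mathcal I(p_*)=c_*$. For any density $p$ on $[0,\infty)$ with mean at most $1$, convexity gives
\[
\int p^3-\int p_*^3\ge3\int p_*^2(p-p_*)\ge3c^2\int_0^\infty(5/2-y)(p-p_*)\,\rd y\ge0 .
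\]
By scaling, the minimum of $\mathcal I$ over densities on $[0,\infty)$ with mean at most $t$ is $c_*/t^2$.

For finitely supported $\mu\in\mathscr P(\xi)$, the density $p_\mu$ is carried by $[-2,\infty)$ and has mean at most $\xi$. Hence $\Phi(\mu)\ge c_*/(\xi+2)^2$, and continuity extends this to all of $\mathscr P(\xi)$. In the other direction, the free Stam inequality \cite{Voi} states that $1/\mathcal I$ is superadditive under free convolution of compactly supported laws. Let $\mu$ be the dilation of $p_*$ with mean $\xi$. Since $\mathcal I(\mathsf{sc})=1$, we get $1/\Phi(\mu)\ge\xi^2/c_*+1$. This proves both bounds.

For the remaining claims, let $\varrho=\kappa^2\cR(\sO)/q$ for the Haar design. By Theorem~\ref{thm:upper} with $h\to0$ and by Theorem~\ref{thm:lower}, $\varrho\to\cM(\xi_0)$ in the critical regime and $\varrho/\xi\to\sqrt{32/27}$ in the low-rank regime. Let $\xi_k>0$ converge to $\xi_\infty\in[0,\infty)$. Using the critical regime with $\xi_0=\xi_k$, choose $(q_k,N_k)$ such that
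\[
\kappa\ge k,\qquad|\xi/\xi_k-1|\le1/k,\qquad|\varrho/\cM(\xi_k)-1|\le1/k .
\]
If $\xi_\infty>0$, this sequence is in the critical regime, so $\cM(\xi_k)\to\cM(\xi_\infty)$. If $\xi_\infty=0$, it is in the low-rank regime, so $\cM(\xi_k)/\xi_k\to\sqrt{32/27}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that one of the two assertions fails for some $\varepsilon>0$. Then there is a sequence of counterexamples with $N/q\to\infty$, and we may assume that it lies in one of the three regimes. By Proposition~\ref{prop:profile}, in the low-rank, critical and parametric regimes respectively,
\[
\cR^*\sim\frac{\sqrt{32/27}}{\kappa},\qquad\cR^*\sim\frac{q\,\cM(\xi_0)}{\kappa^2},\qquad\cR^*\sim\frac{q-1}{\kappa^2}.
\]
Theorem~\ref{thm:lower} gives $\liminf\cR(\sO)/\cR^*\ge1$. For rank-one unitary designs, Theorem~\ref{thm:upper} with $h\to0$ gives $\limsup\cR(\sO)/\cR^*\le1$ in the first two regimes, and \eqref{eq:lse} gives it in the third. This is a contradiction.
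\end{proof}

\end{document}
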